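# Undecidability of Zero-stealthy Attacks for Sampled-data Control Systems with an Uncertain Sampling Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actuator attack on a sampled-data system is zero-stealthy if it leaves every output sample unchanged. Kim, Park, Shim, and Eun constructed such attacks from input redundancy, using rank conditions at a known rational ratio of the sensing and actuation periods. We show that, without input redundancy, no exact test exists once this ratio is known only up to a tolerance. For any integer polynomial and any rationals $0<R_1<R_2<2R_1$, we construct a stable minimal plant that is vulnerable at precisely those ratios in $[R_1,R_2]$ whose leading digits, in a continued fraction expansion, form a zero of the polynomial. At these ratios, arbitrarily disruptive zero-stealthy attacks exist for every clock offset. At the other ratios there is no nonzero zero-stealthy attack, provided that no sensing time coincides with an actuation time. It follows that security in this sense over a tolerance interval is undecidable. This holds for plants that miss input redundancy by an arbitrarily small margin, and for one fixed plant when the interval is the input. An explicit example shows that faster sensing can make a secure plant vulnerable.

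## I. Introduction

An anomaly detector cannot reveal an attack that has no effect on the measurements. For linear time-invariant models, such attacks are described by invariant zeros and left invertibility [2], [3]. A digitally controlled plant gives the adversary more room, because its output has to look normal only at the sensing times.

Kim, Park, Shim, and Eun [1] exploited this for a plant with $p$ inputs, held with period $T_a$, and $q$ outputs, sampled with period $T_s$. Assuming that $R=T_s/T_a$ is rational, they lift the system over a common period. Kernel and range conditions on the lifted matrices then yield an attack that is invisible in the samples and drives the state past any prescribed thresholds. The first of their conditions follows from the *input redundancy* $pR>q$. They also simulate a true ratio $0.4004$ against a nominal ratio $0.4$, and leave real ratios for future work.

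Related results also treat a fixed periodic pattern. Naghnaeian, Hirzallah, and Voulgaris [4] exclude unbounded stealthy actuator attacks by sufficiently high integer oversampling. Sun, Cho, and Hwang [5] give necessary and sufficient conditions for attack detectability in a given lifted model. Zamani, Bottegal, and Anderson [6] determine the zeros and normal rank of generic tall multirate systems, and show that a tall lifted system need not have full column rank. A designer, however, knows the ratio of two independent clocks only within a tolerance. One would therefore like to extend these tests from one ratio to an interval, or to show that checking the slowest sensing rate suffices.

In this paper, we prove that neither is possible for general plants. We use the exact stealthiness of [1], with no bound on the attack amplitude. A ratio is called secure if no nonzero attack is stealthy whenever the two clocks never tick simultaneously. Theorem 1 shows that, on an interval spanning less than a factor of two, the vulnerable ratios of a single stable plant can be cut out by an arbitrary Diophantine equation in the leading continued fraction digits of $1/R$. Theorem 2 deduces that security over a tolerance interval is undecidable. It also shows that the existence of *some* safe tolerance around a secure rational ratio is not semidecidable, and neither is its negation.

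The plants in both theorems can be chosen with $1-\varepsilon<pR/q<1$ at the slowest sensing rate considered. For $pR/q>1$ no ratio is secure (Remark 1). Thus the problem becomes undecidable immediately below the redundancy threshold of [1].

Undecidability is known for other control problems [7], and Hilbert's tenth problem is a standard source of such results for matrix products [8]. An intricate arithmetic dependence on two sampling lattices also occurs for Gabor systems [9]. Here the plant is linear and time-invariant, with no switching or delay element in which to place a computation. Our main step is to show that stealthiness itself can force the attack to measure the sensor clock and run a Euclidean algorithm on it. The classical tools involved are credited where they are used.

Section II formulates the problem. Section III constructs the plants and proves the two theorems. Section IV gives examples, and Section V concludes.

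*Notation:* $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The distance from $x\in\mathbb R$ to the nearest integer is $\langle x\rangle$. The space $\mathcal X$ consists of the real sequences on $\mathbb Z$ that vanish at all sufficiently negative indices. A scalar or vector sequence *starts* at its first nonzero index, and the zero sequence starts at $+\infty$. A subset of $\mathbb Z$ is *relatively dense* if, for some $\ell$, it meets every set of $\ell$ consecutive integers.

## II. Problem Formulation

Consider the plant $\dot x=Ax+B(u+a)$, $y=Cx$, with $n$ states, $p$ inputs, and $q$ outputs, where $a$ is the attack. We take the actuation period as the unit of time, so that $T_a=1$ and $T_s=R>0$. The attack begins at $t=0$ and equals $\bar a[i]$ on $[i,i+1)$. As in [1], the deviation from the attack-free trajectory obeys
$$\dot{\tilde x}=A\tilde x+Ba,\qquad \tilde y=C\tilde x,\qquad \tilde x(0)=0. \tag{1}$$

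The set of sensing times is $\mathcal T=\Delta+R\mathbb Z$, where $0\le\Delta<R$ is the *offset*. Including negative times is harmless, since we put $\tilde y=0$ there. The offset is *asynchronous* if $\mathcal T\cap\mathbb Z=\emptyset$. For each $R$ this excludes only countably many offsets, and only finitely many if $R$ is rational. The adversary knows the plant, $R$, and $\Delta$.

**Definition 1.** An attack is *zero-stealthy* if $\tilde y(t)=0$ for all $t\in\mathcal T$. It is *disruptive* with thresholds $\{H_k\}_{k\ge1}$ and cluster length $\ell$ if, for every $k$, there is $t_k\in((k-1)\ell,k\ell]$ with $\|\tilde x(t_k)\|\ge H_k$.

For a coprime fraction $R=\beta/\alpha$ and $\ell=\beta$, these are the definitions of [1].

**Definition 2.** For a given plant, the ratio $R$ is

- *vulnerable* if, for every offset, there is $\ell$ such that zero-stealthy disruptive attacks with cluster length $\ell$ exist for all thresholds, where we require $\ell=\beta$ if $R=\beta/\alpha$ is rational;
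- *secure* if, for every asynchronous offset, the only zero-stealthy attack is $\bar a\equiv0$.

**Remark 1.** If $pR>q$, then $R$ is not secure. An attack lasting $N$ hold intervals has $pN$ parameters. At most $n+q(N/R+1)$ homogeneous linear conditions make it zero-stealthy and return the state to zero. A nonzero solution therefore exists for large $N$. $\square$

We ask which sets of vulnerable ratios can occur when $pR<q$. The answer uses a variant of the nearest-integer continued fraction. Put $\rho_1=\rho=1/R$ and, as long as $\rho_j\notin\mathbb Z$, define
$$d_j=\lfloor\rho_j\rfloor,\qquad \rho_{j+1}=1/\langle\rho_j\rangle. \tag{2}$$
We call $d_1,d_2,\dots$ the *digits* of $R$. Note that $d_j\ge2$ for $j\ge2$. For $r\ge1$ and $P\in\mathbb Z[X_1,\dots,X_r]$, let
$$\mathcal D_P=\{R>0:\ d_1,\dots,d_r\text{ are defined and }P(d_1,\dots,d_r)=0\}.$$

## III. Design of Plants with Prescribed Vulnerable Ratios

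Throughout this section, $R_1$ and $R_2$ are rational numbers with $0<R_1<R_2<2R_1$.

### A. Imposing Constraints on the Attack

A *kernel* is a $q\times p$ polynomial matrix $\Gamma(\tau)=\sum_{l\ge1}\Gamma_l\tau^l$ with rational coefficients and no constant term. A sequence $\xi\in\mathcal X^p$ is *hidden* if
$$w(t):=\sum_{i<t}\Gamma(t-i)\,\xi[i]$$
vanishes on $\mathcal T$. The *plant of* $\Gamma$ is a minimal realization over $\mathbb Q$ of the strictly proper transfer matrix
$$G(s)=\sum_{l\ge1}\frac{l!\,s}{(s+1)^{l+1}}\,\Gamma_l .$$
It can be computed from $\Gamma$, all its poles are at $-1$, and its step response is $e^{-\tau}\Gamma(\tau)$.

Put $\bar a[i]=0$ for $i<0$ and $\xi[i]=e^{i}(\bar a[i]-\bar a[i-1])$. Then (1) gives $\tilde y(t)=e^{-t}w(t)$. Hence the zero-stealthy attacks correspond bijectively to the hidden sequences that vanish at negative indices.

**Lemma 1.** Suppose that, for at least one ratio and offset, only the zero sequence is hidden. Let $R$ be a ratio such that, for every offset, the starting indices of the nonzero hidden sequences form a relatively dense set. Then $R$ is vulnerable for the plant of $\Gamma$.

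*Proof:* If $\Gamma(\tau)v\equiv0$, then the sequence equal to $v$ at index $0$ and zero elsewhere is always hidden. The first assumption thus forces $v=0$.

Fix the offset, and choose $\ell$ so that any $\ell$ consecutive integers contain a starting index. If $R=\beta/\alpha$, we may take $\ell=\beta$, because $\mathcal T+\beta=\mathcal T$. Let $\xi^{(k)}$ be hidden and start at $i_k\in[(k-1)\ell,k\ell-1]$. On $(i_k,i_k+1)$ its response $w$ is the nonzero polynomial $\Gamma(t-i_k)\xi^{(k)}[i_k]$. Its state response is therefore nonzero at some $t_k$ in this interval.

The locally finite sum $\sum_k\kappa_k\xi^{(k)}$ is hidden, and the terms after the $k$-th do not affect $\tilde x(t_k)$. As in [1], choose $\kappa_1,\kappa_2,\dots$ successively, so large that $\|\tilde x(t_k)\|\ge H_k$. $\blacksquare$

Let $U_i(\tau)$ and $V_i(\tau)$ be polynomials of degree at most $h$ whose coefficients are fixed rational linear combinations of the entries of $\xi[i]$. The *window constraint* of length $c\in\mathbb N$ requires that, for all $i\in\mathbb Z$,
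$$V_{i+c}=U_i,\qquad U_i(t-i)=0\quad\text{for all }t\in\mathcal T\cap(i,i+c). \tag{3}$$

**Lemma 2.** For every integer $M\ge c+(h+1)R_2$, there is a kernel with $M$ rows whose hidden sequences are exactly the solutions of (3), for every $R\le R_2$ and every offset.

*Proof:* For $b=1,\dots,M$, let the $b$-th entry of $\Gamma(\tau)\xi[i]$ be
$$\tau^b(\tau-c)\,U_i(\tau)-\tau(\tau+c)^b\,V_i(\tau+c). \tag{4}$$
Pairing $U_i$ with $V_{i+c}$ gives
$$w_b(t)=\sum_{i<t}(t-i)^b(t-i-c)\,e_i(t),\qquad 
e_i(t)=\begin{cases}U_i(t-i),&t\le i+c,\\ (U_i-V_{i+c})(t-i),&t>i+c.\end{cases}$$
If (3) holds at the index $i$, then the $i$-th term vanishes on $\mathcal T$. So every solution of (3) is hidden.

Conversely, suppose that $\xi$ is hidden and violates (3). Since $\xi\in\mathcal X^p$, there is a least index $i_0$ at which (3) fails. For $t\in\mathcal T\cap(i_0,i_0+M]$, only the indices $i_0\le i<t$ contribute to $w_b(t)$. There are at most $M$ of them, and the numbers $t-i$ are distinct and positive. The Vandermonde system $w_1(t)=\dots=w_M(t)=0$ therefore yields $(t-i_0-c)e_{i_0}(t)=0$.

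For $t<i_0+c$, this is the second part of (3) at $i_0$. The interval $(i_0+c,i_0+M]$ contains at least $h+1$ sensing times, so $U_{i_0}=V_{i_0+c}$ as well. This contradicts the choice of $i_0$. $\blacksquare$

With $U_i=0$ and $h=0$, a window constraint is an arbitrary homogeneous rational linear equation among the entries of $\xi[i]$. Finitely many window constraints can be imposed together by stacking their kernels. Each scalar unknown sequence then occupies one input channel.

### B. Reading the Sensor Clock

Let $S$ be the delay $(S\xi)[i]=\xi[i-1]$. Let $\phi[i]$ be the fractional part of $(i-\Delta)\rho$, which is the phase of the sensor clock at time $i$. We also write $\phi$ and $\rho$ for the corresponding multiplication operators on $\mathcal X$. The next lemma realizes all three operators by constraints that do not depend on $R$ or $\Delta$.

**Lemma 3.** From $R_1$ and $R_2$ one can compute $c\in\mathbb N$ and finitely many window constraints, on scalar sequences $\xi_0,\xi_1,\xi_2,\xi_3$ and some auxiliary sequences, with the following properties.

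(a) If $R\in[R_1,R_2]$, then for every offset each $\xi_0\in\mathcal X$ extends to a solution with
$$\xi_1=S\xi_0,\qquad \xi_2=\phi\xi_0,\qquad \xi_3=\rho\xi_0, \tag{5}$$
in which no sequence starts more than $c$ steps before $\xi_0$.

(b) If $R\le R_2$ and the offset is asynchronous, then every solution satisfies (5), and it vanishes entirely if $\xi_0=0$.

*Proof:* Since $R_2<2R_1$, we can choose $c,K\in\mathbb N$ with
$$c/R_1\le K\le 2c/R_2-1. \tag{6}$$
Let $f(x)=\prod_{l=1}^K(x-l)$, and let $\mathcal P_m$ be the space of real polynomials in $X,Y$ of total degree at most $m$. We shall describe $(\phi[i],\rho)$ by polynomial equations and linearize them by passing to moments, as is customary in polynomial system solving [10].

Take the values of a linear functional $L_i:\mathcal P_{3K}\to\mathbb R$ on the monomials as auxiliary sequences. For each monomial $\psi\in\mathcal P_{2K}$, impose two window constraints of length $c$:

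- one with $U_i(\tau)=L_i\big(\psi f(X+\tau Y)\big)$, the coefficients of $V_i$ being new auxiliary sequences;
- one with $V_i(\tau)=L_i\big(\psi f(K+X+(\tau-c)Y)\big)$, the coefficients of $U_i$ being new auxiliary sequences.

The first part of (3) determines the new sequences as shifted linear combinations of the moments. The second part says that, for all $\psi\in\mathcal P_{2K}$,
$$\begin{aligned}
L_i\big(\psi f(X+(t-i)Y)\big)&=0,&&t\in\mathcal T\cap(i,i+c),\\
L_i\big(\psi f(K+X+(t-i)Y)\big)&=0,&&t\in\mathcal T\cap(i-c,i).
\end{aligned} \tag{7}$$
Next impose the linear equations
$$\xi_0[i]=L_i(Y^K),\qquad \xi_2[i]=L_i(XY^K),\qquad \xi_3[i]=L_i(Y^{K+1}).$$
Finally impose a window constraint of length $1$ with $U_i(\tau)=L_i(f(X+\tau Y))$. Here the coefficient of $\tau^K$ in $V_i$ is $\xi_1[i]$, and its other coefficients are new auxiliary sequences. This forces $\xi_1=S\xi_0$, and its vanishing condition is already contained in (7).

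(a) Put $L_i(\pi)=\rho^{-K}\xi_0[i]\,\pi(\phi[i],\rho)$. For $t\in\mathcal T$, the number $\phi[i]+(t-i)\rho$ is an integer. By (6), $c\rho\le K$. So this integer lies in $\{1,\dots,K\}$ for $t\in(i,i+c)$, and in $\{1-K,\dots,0\}$ for $t\in(i-c,i)$. Hence (7) and (5) hold. All shifts involved are by at most $c$ steps.

(b) It suffices to show that (7) makes $L_i$ a multiple of evaluation at $(\phi[i],\rho)$, since the multiple must then be $\rho^{-K}\xi_0[i]$. By (6), $2c\rho\ge K+1\ge2$. As no sensing time is an integer, each of $(i-c,i)$ and $(i,i+c)$ contains a sensing time, and together they contain at least $K+1$ consecutive ones. Let $t^-<i<t^+$ be the two adjacent to $i$. Then
$$X'=X+(t^+-i)Y,\qquad Y'=K+X+(t^--i)Y$$
are affine coordinates on the plane.

Dividing each monomial in $X',Y'$ by $f(X')$ and then by $f(Y')$, as in [11], writes any $\pi\in\mathcal P_{3K}$ as
$$\pi=\psi_1f(X')+\psi_2f(Y')+\pi_0,$$
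where $\psi_1,\psi_2\in\mathcal P_{2K}$ and $\pi_0$ has degree less than $K$ in each of $X',Y'$. Thus $\pi_0$ is the Lagrange interpolant of $\pi$ on the grid $X',Y'\in\{1,\dots,K\}$. Let $\psi_\gamma\in\mathcal P_{2K}$ be the Lagrange basis polynomial of the grid point $\gamma$. By (7),
$$L_i(\pi)=L_i(\pi_0)=\sum_\gamma L_i(\psi_\gamma)\,\pi(\gamma). \tag{8}$$

Suppose that $L_i(\psi_\gamma)\ne0$. Write $\gamma=(X_\gamma,Y_\gamma)$ in the original coordinates, and put $\lambda(t)=X_\gamma+(t-i)Y_\gamma$. Take $\psi=\psi_\gamma$ in (7) and apply (8). It follows that $\lambda$ maps the sensing times in $(i,i+c)$ into $\{1,\dots,K\}$, and those in $(i-c,i)$ into $\{1-K,\dots,0\}$.

These values form an arithmetic progression in $[1-K,K]$ with at least $K+1$ terms. Its difference $\lambda(t^+)-\lambda(t^-)$ is a positive integer. A difference of $2$ or more would make it span at least $2K$, which is impossible. Hence $\lambda(t^-)=0$ and $\lambda(t^+)=1$, that is, $\gamma=(\phi[i],\rho)$. $\blacksquare$

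Let $\mathcal B$ be the algebra of linear operators on $\mathcal X$ that advance the starting index by at most a constant, which may depend on the operator. A *formula* is an expression built from $S,\phi,\rho$ and rational constants by sums, products, and inverses. It is *admissible* if, for every ratio and offset, each operator that it inverts is invertible in $\mathcal B$.

**Proposition 1.** From an admissible formula $\Theta$ one can compute a kernel with the following properties.

(a) For every $R\in[R_1,R_2]$ and every offset, there is $b$ such that each $\xi\in\mathcal X$ with $\Theta\xi=0$ is a component of a hidden sequence starting at most $b$ steps before $\xi$.

(b) If $R\le R_2$, the offset is asynchronous, and $\Theta$ is injective, then only the zero sequence is hidden.

*Proof:* We use the standard linearization of a rational expression by intermediate variables [12]. By induction on $\Theta$, we construct window constraints with a distinguished input $\xi$ and output $\xi'$ such that:

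- for $R\in[R_1,R_2]$ and any offset, each $\xi$ extends to a solution with $\xi'=\Theta\xi$, starting a bounded number of steps before $\xi$ at the earliest;
- for $R\le R_2$ and an asynchronous offset, every solution has $\xi'=\Theta\xi$, and it vanishes entirely if $\xi=0$.

Lemma 3 handles $S$, $\phi$, and $\rho$, and a linear equation handles a constant. For a sum, give the two systems a common input and add their outputs. For a product, identify the output of one system with the input of the other. In both cases the two systems use disjoint auxiliary sequences. For an inverse, exchange input and output. Both properties survive the exchange because the inverted operator is invertible in $\mathcal B$.

Now add the equation $\xi'=0$ and apply Lemma 2. $\blacksquare$

### C. Extracting the Digits

An integer sequence $g$ on $\mathbb Z$ is *balanced with mean* $\mu$ if any $m$ consecutive terms have a sum that differs from $m\mu$ by less than $1$. Its values then lie in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. An index $i$ is a *descent* if $g[i-1]>g[i]$. The next lemma is a form of the classical renormalization of Sturmian sequences [13, Ch. 2].

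**Lemma 4.** Let $g$ be balanced with mean $\mu$. If $\mu\in\mathbb Z$, there is no descent. Otherwise the descents are relatively dense, $g=\lfloor\mu\rfloor$ at each of them, and the distances between consecutive descents form a balanced sequence with mean $1/\langle\mu\rangle$.

*Proof:* If $\mu\in\mathbb Z$, then $g$ is constant. Otherwise $v=g-\lfloor\mu\rfloor$ is a balanced $0$–$1$ sequence with mean $\mu-\lfloor\mu\rfloor$, and $v=0$ at each descent. If this mean is at most $1/2$, then $v$ has no two consecutive ones, and the indicator of the descents is $v[i-1]$. If it is at least $1/2$, then $v$ has no two consecutive zeros, and the indicator is $1-v[i]$. In both cases the indicator is balanced with mean $\sigma=\langle\mu\rangle>0$, so the descents are relatively dense.

Let $i_0<\dots<i_m$ be consecutive descents, and put $N=i_m-i_0$. Counting descents in $[i_0,i_m]$ and in $(i_0,i_m)$ gives
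$$m+1<(N+1)\sigma+1,\qquad m-1>(N-1)\sigma-1 .$$
Therefore $|N-m/\sigma|<1$. $\blacksquare$

**Lemma 5.** From $P\in\mathbb Z[X_1,\dots,X_r]$ one can compute an admissible formula $\Theta_P$ with the following property for every ratio and offset. If $R\notin\mathcal D_P$, then $\Theta_P$ is injective. If $R\in\mathcal D_P$, then $\Theta_P$ annihilates the unit impulses at a relatively dense set of indices.

*Proof:* Start from $\chi_1=1$ and $g_1=\rho+S\phi S^{-1}-\phi$, and define formulas recursively by
$$\begin{aligned}
F_j&=\big(1-(1-\chi_j)S\big)^{-1},& Z_j&=\chi_jSF_j\chi_j+1-\chi_j,\\
D_j&=Z_jg_jZ_j^{-1}-g_j,& \chi_{j+1}&=\tfrac12D_j(D_j+1),
\end{aligned}$$
$$g_{j+1}=\chi_{j+1}SF_{j+1}\,\chi_j\,F_{j+1}\chi_{j+1}Z_{j+1}^{-1}. \tag{9}$$
We prove by induction that these formulas are admissible and that:

- $\chi_j$ is multiplication by the indicator of a set $E_j\subset\mathbb Z$, and $g_j$ is multiplication by a sequence that vanishes off $E_j$;
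- if $\rho_j$ is undefined, then $E_j=\emptyset$;
- if $\rho_j$ is defined, then $E_j$ is relatively dense, and the values of $g_j$ along $E_j$ are balanced with mean $\rho_j$.

For $j=1$ we have $E_1=\mathbb Z$ and $g_1[i]=\rho+\phi[i-1]-\phi[i]$. This is an integer, and its sums telescope, so $g_1$ is balanced with mean $\rho_1$.

We next identify $F_j$ and $Z_j$, assuming only that $E_j$ is empty or relatively dense. The inverse $F_j$ exists in $\mathcal B$, since $(1-\chi_j)S$ is strictly causal. If $E_j=\emptyset$, then $Z_j=1$. Otherwise let $e_j(i)$ be the largest element of $E_j$ not exceeding $i$. The recursion $(F_j\xi)[i]=\xi[i]+(1-\chi_j[i])(F_j\xi)[i-1]$ gives
$$(F_j\xi)[i]=\sum_{l=e_j(i)}^{i}\xi[l],\qquad (F_j\chi_j\xi)[i]=\xi[e_j(i)]. \tag{10}$$
Thus $Z_j$ moves the entry at each point of $E_j$ to the next point of $E_j$, and fixes the other entries. It is invertible in $\mathcal B$ because the gaps of $E_j$ are bounded.

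Now assume the claims for $j$. If $E_j=\emptyset$, then $D_j$, $\chi_{j+1}$, and $g_{j+1}$ are zero. Otherwise $D_j$ is multiplication by zero off $E_j$, and by
$$g_j[e_j(i-1)]-g_j[i]\in\{-1,0,1\}$$
at $i\in E_j$. So $\chi_{j+1}$ is the indicator of the set $E_{j+1}\subset E_j$ of descents of $g_j$ along $E_j$.

If $\rho_j\in\mathbb Z$, Lemma 4 gives $E_{j+1}=\emptyset$, and hence $g_{j+1}=0$. If $\rho_j\notin\mathbb Z$, then $E_{j+1}$ is relatively dense and $g_j=d_j$ on it. Let $i'<i$ be consecutive points of $E_{j+1}$. By (9) and (10),
$$(g_{j+1}\xi)[i]=\sum_{l=i'}^{i-1}\chi_j[l]\,(Z_{j+1}^{-1}\xi)[i']=\big|E_j\cap[i',i)\big|\;\xi[i].$$
The multiplier is the distance between consecutive descents, measured along $E_j$. By Lemma 4, it is balanced with mean $1/\langle\rho_j\rangle=\rho_{j+1}$. This completes the induction.

Finally, put
$$\Theta_P=1-\chi_{r+1}+\chi_{r+1}P(g_1,\dots,g_r).$$
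If $R$ has fewer than $r$ digits, then $E_{r+1}=\emptyset$ and $\Theta_P=1$. Otherwise $E_{r+1}$ is relatively dense and is contained in $E_2,\dots,E_r$. So $\Theta_P$ is multiplication by $P(d_1,\dots,d_r)$ on $E_{r+1}$, and by $1$ elsewhere. $\blacksquare$

### D. Construction of the Plant

To bring the dimensions close to input redundancy, we append a subsystem that is secure right up to the threshold. The argument is the classical count of zeros of a spline [14].

**Lemma 6.** Let $\Gamma$ be the $q\times p$ kernel with entries $(d/d\tau)^l\,\tau^{q+b}$, where $0\le l<q$ and $0\le b<p$. If $pR\le q$, then for every offset only the zero sequence is hidden.

*Proof:* Suppose that a nonzero hidden sequence exists. After an integer translation, which changes only the offset, it starts at $0$. The first entry $w_0$ of its response is of class $C^{q-1}$, and the other entries are $w_0',\dots,w_0^{(q-1)}$. On each hold interval, $w_0^{(q)}$ is a polynomial of degree less than $p$. Also $w_0\not\equiv0$ on $(0,1)$.

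Let $N$ be the least positive integer with $w_0\equiv0$ on $(N,N+1)$, and put $N=\infty$ if there is none. Call a point *flat* if $w_0,\dots,w_0^{(q-1)}$ vanish there. The point $0$, all sensing times, and $N$ (if finite) are flat. Put $m=N$ if $N<\infty$, and $m=q$ otherwise.

Then $[0,m]$ contains at least $mp/q$ nonoverlapping intervals with flat endpoints. Indeed, if $N<\infty$, the sensing times cut $[0,N]$ into pieces of length at most $R\le q/p$. If $N=\infty$, then $(0,q]$ contains at least $p$ sensing times.

On each of these intervals, integration by parts shows that $w_0^{(q)}$ is orthogonal to all polynomials of degree less than $q$. It is not almost everywhere zero there, since otherwise $w_0$ would vanish on the interval, contrary to the definition of $N$. Hence it changes sign at least $q$ times on each interval, and at least $mp$ times on $(0,m)$. But a function made of $m$ polynomial pieces of degree less than $p$ changes sign at most $mp-1$ times. $\blacksquare$

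We can now assemble the first result.

**Theorem 1.** Given rationals $0<R_1<R_2<2R_1$ and $\varepsilon>0$, and a polynomial $P\in\mathbb Z[X_1,\dots,X_r]$ with $r\ge1$, one can compute a minimal triple $(A,B,C)$ with rational entries such that:

(a) every $R\in[R_1,R_2]\cap\mathcal D_P$ is vulnerable;

(b) every $R\in(0,R_2]\setminus\mathcal D_P$ is secure;

(c) all eigenvalues of $A$ equal $-1$, and $(1-\varepsilon)q<pR_2<q$.

*Proof:* Apply Proposition 1 to $\Theta_P$, and let the resulting kernel have size $q_0\times p_0$. Increasing $M$ in one application of Lemma 2 adds rows without changing the hidden sequences for $R\le R_2$. So we may assume $p_0R_2<q_0$.

Let $\Gamma$ be the block diagonal sum of this kernel and the kernel of Lemma 6 of size $q_1\times p_1$, where $q_1=p_1R_2$ and $q_1/(q_0+q_1)>1-\varepsilon$. The plant of $\Gamma$ satisfies (c).

For $R\in(0,R_2]\setminus\mathcal D_P$ and an asynchronous offset, Lemma 5, Proposition 1(b), and Lemma 6 show that only the zero sequence is hidden. This proves (b). It applies in particular to $R=1/m$ for a large integer $m$, since this ratio has no digits. So the first assumption of Lemma 1 holds.

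Let $R\in[R_1,R_2]\cap\mathcal D_P$, with any offset. By Lemma 5 and Proposition 1(a), there are a constant $b$ and a relatively dense set of indices $i$ such that some hidden sequence starts in $[i-b,i]$. Lemma 1 gives (a). $\blacksquare$

**Remark 2.** The factor two reflects a real restriction. An attack that is zero-stealthy at the ratio $R$ remains so when every second sample is discarded. Hence no plant can have $R$ vulnerable and $2R$ secure. Note also that our plants have only real poles, so no sampling period is pathological for them. $\square$

### E. Limits of Security Verification

We use the following published facts.

- **Davis–Putnam–Robinson–Matiyasevich theorem** [15]. From a program enumerating a set $W\subset\mathbb N_0$, one can compute an integer polynomial $Q$ such that, for $m\in\mathbb N_0$, we have $m\in W$ if and only if $Q(m,x_1,\dots,x_l)=0$ for some $x_1,\dots,x_l\in\mathbb N_0$.
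- **Recursively enumerable sets** [16]. Some recursively enumerable set is undecidable. Given a program enumerating $W$, emptiness of $W$ is undecidable, and neither finiteness nor infiniteness of $W$ is semidecidable.

**Theorem 2.** Fix rationals $0<R_1<R_0<R_2<2R_1$ and $\varepsilon>0$. Let $\mathcal G$ be the class of minimal rational plants that satisfy Theorem 1(c) and for which $R_0$ is secure.

(a) No algorithm distinguishes the plants in $\mathcal G$ for which all of $(0,R_2]$ is secure from those for which a nonempty open subinterval of $[R_1,R_2]$ is vulnerable.

(b) There is one plant in $\mathcal G$, with every ratio in $[R_1,R_2]$ either secure or vulnerable, for which no algorithm decides whether a given open subinterval with rational endpoints contains a vulnerable ratio.

(c) Call a plant in $\mathcal G$ *robust* if some neighborhood of $R_0$ is secure, and *fragile* if vulnerable ratios accumulate at $R_0$. No algorithm halts on all robust plants and on no fragile plant. The same holds with the two classes exchanged.

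*Proof:* For the rational ratio $R_0$, the denominators of $\rho_1,\rho_2,\dots$ in (2) strictly decrease. So $\rho_\nu$ is an integer for some $\nu\ge1$, and $R_0$ has only $\nu-1$ digits. The functions $\rho_1,\dots,\rho_\nu$ of $R$ are defined and continuous near $R_0$. Consequently,
$$\rho_{\nu+1}\to\infty\quad\text{as }R\to R_0\text{ through ratios at which it is defined}. \tag{11}$$

On a sufficiently short interval $(R_0-\eta,R_0)\subset[R_1,R_2]$, each of $\rho_1,\dots,\rho_{\nu+1}$ is a nonconstant linear fractional function of $R$ with integer coefficients. Indeed, suppose this holds for $\rho_j$ with $j\le\nu$. After shrinking $\eta$, this function stays strictly between two consecutive multiples of $1/2$. There $\langle\rho_j\rangle$ equals $\pm\rho_j$ plus a fixed integer, so the claim holds for $\rho_{j+1}$.

By (11), $\rho_{\nu+1}$ maps $(R_0-\eta,R_0)$ bijectively onto a half-line. For all integers $m$ from some $m_0$ on, let $J_m$ be the preimage of $(m,m+1)$. The intervals $J_m$ converge to $R_0$, their endpoints are rational and computable from $m$, and $d_{\nu+1}=m$ on $J_m$.

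Given integers $e_1,\dots,e_l\ge2$, consider the ratios in $J_m$ with
$$\rho_{\nu+1}=m+\cfrac{1}{e_1+\cfrac{1}{\ddots+\cfrac{1}{e_l+\theta}}},\qquad 0<\theta<1. \tag{12}$$
They form an open interval. Every denominator in (12) exceeds $2$, so the digits following $d_{\nu+1}=m$ are $e_1,\dots,e_l$.

Now let a program enumerate $W$. Compute the polynomial $Q$ for the set $m_0+W$, and apply Theorem 1 to
$$P(X_1,\dots,X_{\nu+l+1})=Q(X_{\nu+1},\,X_{\nu+2}-2,\,\dots,\,X_{\nu+l+1}-2).$$
Since $R_0\notin\mathcal D_P$, the resulting plant lies in $\mathcal G$. All digits after the first are at least $2$, so every $R\in\mathcal D_P$ has $d_{\nu+1}\in m_0+W$. Conversely, if $m\in m_0+W$, then (12) shows that $J_m$ contains an open interval of vulnerable ratios.

If $W=\emptyset$, then all of $(0,R_2]$ is secure. Otherwise an open interval is vulnerable. This proves (a).

For (b), take $W$ undecidable. Then $J_m$ contains a vulnerable ratio if and only if $m-m_0\in W$.

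For (c), if $W$ is finite, then (11) shows that $\mathcal D_P$ misses a neighborhood of $R_0$, so the plant is robust. If $W$ is infinite, then infinitely many $J_m$ contain vulnerable ratios, so the plant is fragile. $\blacksquare$

**Remark 3.** Part (a) applies to every nondegenerate tolerance interval with positive rational endpoints: take $R_2$ to be its upper endpoint and $R_1$ close to $R_2$. Part (c) excludes any sound and complete system of algorithmically checkable certificates, whether for robustness or for fragility. $\square$

**Remark 4.** The difficulty does not come from irrational ratios. The vulnerable ratios used in the proof fill open intervals, so Theorem 2 remains true if only rational ratios are considered, as in [1]. Any one irrational value of $\Delta/T_s$ is then asynchronous for all of them.

For the plant in part (b), each individual rational ratio in $[R_1,R_2]$ is classified by computing (2) and evaluating $P$. Hence the least denominator of a vulnerable rational ratio in $J_m$, when one exists, is not bounded by any computable function of $m$. $\square$

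## IV. Examples

### A. Numerical Example: Secure at $R=1.6$ and Vulnerable at $R=1.4$

Lemmas 1 and 2 already give a plant for which faster sensing is harmful. Let the ten entries of $\xi[i]$ be the coefficients of two cubics $U_i,V_i$ and two scalars $\zeta[i],\zeta'[i]$. Write $\eta[i]$ and $\eta'[i]$ for the coefficients of $\tau^3$ in $U_i$ and $V_i$. Following (4), with $R_2=5/3$, let $\Gamma(\tau)\xi[i]$ have the eighteen entries
$$\begin{aligned}
&\tau^b(\tau-5)U_i(\tau)-\tau(\tau+5)^bV_i(\tau+5),&&b=1,\dots,12,\\
&\tau^b(\tau-1)\eta[i]-\tau(\tau+1)^b\zeta[i],&&b=1,2,3,\\
&\tau^b(\tau-1)\zeta'[i]-\tau(\tau+1)^b\eta'[i],&&b=1,2,3.
\end{aligned}$$
Since $q/p=1.8$, there is no input redundancy for $R\le5/3$. In this range, a sequence is hidden exactly when, for every $i$:

- $V_{i+5}=U_i$ and $\zeta[i+1]=\zeta'[i+4]=\eta[i]$;
- $U_i(t-i)=0$ at every sensing time $t\in(i,i+5)$;
- $\eta[i]=0$ if $(i,i+1)$ or $(i+4,i+5)$ contains a sensing time.

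Let the offset be asynchronous, and suppose that $U_i\ne0$. The interval $(i,i+5)$ contains at least three sensing times. It therefore contains exactly three, which forces $R>5/4$ and $\eta[i]\ne0$. All three must then lie in $(i+1,i+4)$, so $R<3/2$. Thus every ratio in $(0,5/4]\cup[3/2,5/3]$ is secure.

Conversely, let $5/4<R<3/2$, with any offset. Suppose that a sensing time $t$ satisfies
$$|t-i-5/2|\le\tfrac12\min\{3-2R,\ 4R-5\}. \tag{13}$$
Then the sensing times in $(i,i+5)$ are $t$ and $t\pm R$, and all three lie in $[i+1,i+4]$. The monic cubic with the corresponding roots gives a hidden sequence starting at $i$.

For irrational $R$, such indices $i$ are relatively dense, because an irrational rotation visits every arc with bounded gaps. For $R=\beta/\alpha$, the sensing times modulo $1$ form a periodically repeated grid of step $1/\alpha$. The closed interval in (13) has length at least $1/\alpha$, so such indices are again relatively dense. By Lemma 1, every ratio in $(5/4,3/2)$ is vulnerable.

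### B. Arithmetic Example: Ratios Approaching $R=1$

Apply Theorem 1 with $[R_1,R_2]=[2/3,1]$, $r=4$, and $P=X_2-X_3X_4$. For $2/3<R<1$ we have $\rho_2=R/(1-R)$. So, for $m\ge2$, the second digit equals $m$ on
$$J_m=\Big(\frac{m}{m+1},\ \frac{m+1}{m+2}\Big).$$
By (12), the pair $(d_3,d_4)$ takes every value in $\{2,3,\dots\}^2$ on $J_m$. Therefore *all ratios in $J_m$ are secure if and only if $m$ is prime*.

For instance, all of $J_5=(5/6,6/7)$ is secure. The faster sensing $R=53/65\in J_4$ has the digits $1,4,2,2$ and is vulnerable. The single-rate design $R=1$ is secure, but every tolerance interval around it contains infinitely many alternations between secure and vulnerable intervals.

## V. Concluding Remark and Future Works

Above the input redundancy threshold of [1], a count of dimensions rules out security. Just below it, the vulnerable ratios of a stable plant can encode any Diophantine equation. The rank conditions available at one rational ratio therefore have no exact algorithmic extension to a tolerance interval, and security at one sensing rate does not imply security at a faster one.

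Three restrictions suggest further work. First, the security statements of Theorem 1 exclude offsets at which a sensing time coincides with an actuation time, because Lemma 3(b) needs this. We do not know whether security for all offsets, including these, is decidable over an interval. Second, our plants are specially structured, and the results leave open an effective test for generic plants. Third, we have treated exact stealthiness only. The corresponding question for detectors with a positive alarm threshold remains open.
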